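\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Planted Clique Hypothesis}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hd}{\mathrm{Hd}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}~}
\renewcommand{\refname}{REFERENCES}
\title{A Dichotomy for Approximate Inference\\ with Noisy Categorical Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a categorical labeling of an arbitrary $n$-node graph from one noisy label per node and one noisy measurement per edge. The law of a measurement may depend in any way on the two labels it involves. Suppose that each wrong label of each node would change the law of at least $d$ measurements. For every fixed nontrivial noise model of full support, we prove that the optimal Hamming error is $ne^{-\Theta(d)}$, and that one $2\times2$ pattern, which we call a corner, decides whether this rate can be reached efficiently. Without a corner, it can. With a corner, polynomial time achieves $O(n\log d/d)$, and under the planted clique hypothesis the exponent of $d$ is optimal for $d=n^\beta$, $0<\beta<1/2$. The model of \citet{hir} has a corner exactly when there are three or more labels.
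\end{abstract}

\section{INTRODUCTION}

In \emph{statistical recovery}, the nodes of a known graph carry unknown labels. We see noisy observations on the nodes and edges, and we want a labeling with few wrong nodes, that is, with low \emph{Hamming error}. Maximum likelihood inference is NP-hard in this setting, yet approximate inference often works well. Data cleaning is an example: systems such as HoloClean \citep{holo} repair corrupted categorical values by using the constraints that relate them.

Most guarantees concern binary labels and noisy comparisons. They cover grids \citep{globerson}, trees and graphs with suitable tree decompositions \citep{foster}, and graphs with expansion or a spectral gap \citep{abbe,bello,zheng}. For more labels, \citet{mmv} recover clusters under expansion and regularity conditions, and \citet{chen} give information-theoretic limits for measurements of label differences. Noisy node labels have also been used to approximate the value of constraint satisfaction problems \citep{cohen,ghoshal}.

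\citet{hir} extended the model of \citet{globerson} to $k$ labels in order to explain the success of data cleaning. They ended with two questions: which noise models permit recovery, and what can be done on graphs of large treewidth? We address both, for pairwise measurements of any kind and graphs of any shape.

\para{Problem and Challenges} Each node reports its label through uniform noise. Each edge reports a sample from a distribution that is determined by the labels of its ends. This raises two difficulties that binary comparisons do not have.

First, whether an edge is informative depends on the ground truth. Take a star whose center has label $1$ and whose leaves have random labels in $\{2,3\}$. Even noiseless comparisons say nothing about the leaves, so under constant node noise every algorithm makes $\Omega(n)$ errors. In particular, the bounds of \citet[Theorems 1 and 2]{hir}, which vanish with the edge noise, cannot hold for every ground truth when $k\ge3$. We therefore count \emph{witnesses}. A neighbor $u$ is a witness against a wrong label $b$ at $v$ if relabeling $v$ with $b$ would change the law of the measurement on $uv$. A labeling is \emph{$d$-redundant} if every wrong label has $d$ witnesses. Witnesses are the only edges that help to label $v$ when a genie reveals all other labels, a benchmark familiar from block models \citep{sandon}.

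Second, we do not know which neighbors are witnesses. At a node of degree $\Delta$, a vote among the neighbors has signal of order $d$ and can have fluctuations of order $\sqrt\Delta$. We allow $\Delta$ to be arbitrarily large compared with $d$.

\para{Contributions} Arrange the measurement distributions of an edge in a $k\times k$ table. A \emph{corner} is a $2\times2$ subtable in which exactly three entries are equal. Our main result, Theorem~\ref{thm:main}, gives the following errors for $d$-redundant labelings under a fixed noise model of full support.
\begin{center}
\begin{tabular}{lll}
\hline
 & unlimited computation & polynomial time\\
\hline
no corner & $ne^{-\Theta(d)}$ & $ne^{-\Theta(d)}$\\
corner & $ne^{-\Theta(d)}$ & $O(n\log d/d)$, and not $n/d^{1+\varepsilon}$\\
\hline
\end{tabular}
\end{center}
The computational lower bound assumes the planted clique hypothesis and holds for $d=\lceil n^\beta\rceil$, $0<\beta<1/2$. All other bounds are unconditional. For the model of \citet{hir}, redundancy $O(\log n)$ thus suffices for efficient exact recovery with two labels, while redundancy $n^{0.49}$ does not suffice with three.

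The algorithm for models with corners needs neither a fixed $k$ nor redundancy at every node. It runs in time polynomial in $n$ and $k$, and its error depends logarithmically on $k$ (Theorem~\ref{thm:general}). Finally, noise on the edges is essential to the hardness. Under exact pairwise constraints of any form, polylogarithmic redundancy suffices for efficient exact recovery (Theorem~\ref{thm:exact}).

\section{PRELIMINARIES}

\noindent\textbf{Noise Models and Hamming Error}~ Let $n,k\ge2$ and $[k]=\{1,\dots,k\}$. An \emph{instance} consists of a simple graph $G=(V,E)$ with $|V|=n$, a nonempty domain $L_v\subseteq[k]$ for each node, and a \emph{table} $Q_{vu}$ for each edge. The table assigns to each $(a,c)\in[k]^2$ a distribution $Q_{vu}(a,c)=Q_{uv}(c,a)$ on a finite set.

The ground truth is an arbitrary $Y\in\prod_vL_v$. We observe independent variables $X_{uv}\sim Q_{vu}(Y_v,Y_u)$ and $Z_v$. Here $Z_v=Y_v$ with probability $1-q$, and otherwise $Z_v$ is uniform on $[k]\setminus\{Y_v\}$. We allow any $q<1-1/k$. Equivalently, with
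\[
\gamma=1-\tfrac{k}{k-1}\,q\in(0,1],
\]
$Z_v$ equals $Y_v$ with probability $\gamma$ and is otherwise uniform on $[k]$. We write $\nu_a$ for its law when $Y_v=a$.

An algorithm receives the instance, $q$, $X$ and $Z$, and outputs $\hat Y$. Its error is $\E\,\Hd(\hat Y,Y)$, where $\Hd$ is the Hamming distance. Running times count arithmetic operations, and logarithms are natural unless marked otherwise.

Throughout, $\delta\in(0,1]$ is such that two entries of one table are either equal or at total variation distance at least $\delta$. A \emph{noise model} is a finite set $\mathcal Q$ of tables, and its instances use a table from $\mathcal Q$, in either orientation, on each edge. It has \emph{full support} if every entry gives positive probability to every outcome. It is \emph{nontrivial} if some table is not constant. The \emph{equality model} of \citet{hir} has $L_v=[k]$ and one table, which reports whether $Y_u=Y_v$ and errs with probability $p\in(0,1/2)$.

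\para{Redundancy and Corners} The next two notions determine our rates.

\begin{definition}
A neighbor $u$ of $v$ is a witness against $b$ at $v$ if $Q_{vu}(b,Y_u)\ne Q_{vu}(Y_v,Y_u)$. For $U\subseteq V$, let $d_v^U$ be the minimum, over $b\in L_v\setminus\{Y_v\}$, of the number of such witnesses in $U$. It is $\infty$ if $|L_v|=1$. Put $d_v=d_v^V$. For an integer $1\le d\le n$, the labeling $Y$ is $d$-redundant if $d_v\ge d$ for all $v$.
\end{definition}

\begin{definition}
A table $Q$ has a corner if $Q(a,c)=Q(b,c)=Q(a,c')\ne Q(b,c')$ for some labels $a,b,c,c'$. An instance or noise model is corner-free if none of its tables has a corner.
\end{definition}

A table is corner-free when its level sets are rectangular relations, a notion from constraint satisfaction \citep{bulatov}. Any table with no repeated entry within a row is corner-free, whatever its columns look like. This includes noisy label differences in a group, and hence the binary equality model. For $k\ge3$, the equality model has a corner on rows $\{1,3\}$ and columns $\{2,3\}$.

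\para{Edge and Node Statistics} We use two standard devices. Let $a<b$, and suppose that $P=Q_{vu}(a,c)$ differs from $P'=Q_{vu}(b,c)$. With $A=\{x:P(x)>P'(x)\}$, define
\[
h_{vu}(a,b;c)=-h_{vu}(b,a;c)=\frac{\delta}{P(A)-P'(A)}\Big(\one\{X_{uv}\in A\}-\frac{P(A)+P'(A)}2\Big).
\]
Set $h_{vu}(a,b;c)=0$ whenever $Q_{vu}(a,c)=Q_{vu}(b,c)$. Each of these variables ranges over an interval of length at most one inside $[-1,1]$, and
\begin{equation}\label{eq:test}
\E\,h_{vu}(Y_v,b;Y_u)=\tfrac\delta2\,\one\{u\text{ is a witness against }b\text{ at }v\}.
\end{equation}
For $f:[k]\to[-1,1]$, let $\bar f$ be its average over $[k]$, and let $\tilde f(z)=(f(z)-(1-\gamma)\bar f)/\gamma$. Then
\begin{equation}\label{eq:debias}
\E\tilde f(Z_v)=f(Y_v),\qquad |\tilde f|\le\frac2\gamma,\qquad
\E\tilde f(Z_v)^2\le\frac2{\gamma^2}\Big(|f(Y_v)|+2\overline{|f|}\Big).
\end{equation}
The last bound follows from $(x-y)^2\le2x^2+2y^2$ and $f^2\le|f|$.

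\section{APPROACH OVERVIEW}

We first ignore computation (Section~\ref{sec:stat}). If the labels of a redundant labeling are revealed in random order, most of them can be predicted from the earlier ones. Redundant labelings therefore have short descriptions, and few of them compete with the ground truth.

We then treat corner-free models (Section~\ref{sec:free}). Using a neighbor that is not a witness adds noise to our belief about a node. Without corners, such an edge carries information in the opposite direction. We choose updates for which this gain outweighs the noise on every edge.

With corners, an edge may add noise and inform neither end. In Section~\ref{sec:general} we predict the nodes one at a time and use their noisy labels as feedback. Every hypothesis ``$u$ has label $c$'' holds a weight and bets on this feedback. True hypotheses gain weight when a redundant node is left uncertain, while our predictions keep the total weight under control. This limits the number of errors. Conversely, a corner lets us hide a planted clique in an instance. Full proofs are in Sections~\ref{sec:pstat}--\ref{sec:pgeneral}.

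\section{RECOVERY WITHOUT COMPUTATIONAL LIMITS}\label{sec:stat}

Fix $Y$. For a labeling $Y'$, call an edge \emph{changed} if $Q_{vu}(Y'_v,Y'_u)\ne Q_{vu}(Y_v,Y_u)$. Let $\rho(Y')$ be $\Hd(Y',Y)$ plus the number of changed edges.

\begin{lemma}\label{lem:count}
For every integer $s\ge1$ and every $z\in(0,1]$, the number of $d$-redundant labelings $Y'$ with $\rho(Y')=s$ is at most $2z^{-32ks/d}(e^{nkz}-1)$.
\end{lemma}

The proof adapts the satisfiability coding lemma of \citet{ppz} so that it tolerates changed edges and encodes only the difference from $Y$. A union bound then gives the statistical rate.

\begin{theorem}\label{thm:stat}
Let $Y$ be $d$-redundant, and let $\hat Y$ maximize the likelihood among $d$-redundant labelings. With $c_0=\min\{\gamma,\delta\}^2/2$,
\[
\E\,\Hd(\hat Y,Y)\le32c_0^{-2}\,nk\,e^{-c_0d/(64k)}.
\]
Conversely, fix a nontrivial noise model in which all edge and node outcomes have probability at least $\theta>0$. For $d\le n/2$, it has an instance on which every algorithm has error at least $n\theta^{d+1}/4$ for some $d$-redundant $Y$.
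\end{theorem}

\section{RECOVERY IN CORNER-FREE MODELS}\label{sec:free}

\subsection{A Gated Voting Algorithm}

Every node keeps scores $S_v(a,b)=-S_v(b,a)$ for distinct $a,b\in L_v$. A positive score favors $a$. Set $\mu=\gamma\delta/4$ and $\zeta=\mu/(40k)$.

\begin{algorithm}[ht]
\caption{Gated Voting}\label{alg:vote}
\begin{algorithmic}
\STATE Set all scores to $0$ and make all nodes active.
\FOR{$\lfloor n/2\rfloor$ steps}
\STATE Choose an active node $u$ uniformly at random and deactivate it.
\FOR{each active neighbor $v$ of $u$ and each unordered pair $\{a,b\}\subseteq L_v$}
\STATE $I\leftarrow\{c\in L_u:Q_{vu}(a,c)=Q_{vu}(b,c)\}$.
\IF{some $c'\in L_u\setminus I$ has $S_u(c,c')\le|S_v(a,b)|$ for all $c\in I$}
\STATE $\psi\leftarrow\frac\gamma2\tilde f(Z_u)$, where $f=h_{vu}(a,b;\cdot)$.
\STATE $S_v(a,b)\leftarrow S_v(a,b)+\zeta\psi-\zeta^2\operatorname{sgn}S_v(a,b)$, and then $S_v(b,a)\leftarrow-S_v(a,b)$.
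\ENDIF
\ENDFOR
\ENDFOR
\STATE Give each active $v$ the label $a$ with $S_v(a,b)>0$ for all $b\ne a$, or any label if there is none.
\end{algorithmic}
\end{algorithm}

One run labels about half of the nodes. To label every node, we make one run per node $v$ in which $v$ is never chosen, and we keep the label that this run gives to $v$. The total time is polynomial in $n$ and $k$.

\subsection{Upper Bound on the Hamming Error}

Fix $i\in\{1,2\}$ and put $\phi_{v,b}=\exp(-iS_v(Y_v,b))$ for $b\in L_v\setminus\{Y_v\}$. For an edge $uv$ with active ends, let $\Delta_{u\to v}$ be the expected change of $\sum_b\phi_{v,b}$, given the past, if $u$ is chosen next. The \emph{witnessed terms} of the edge are the $\phi_{v,b}$ for which $u$ is a witness against $b$ at $v$, and the $\phi_{u,c}$ for which $v$ is a witness against $c$ at $u$. Let $M_{uv}$ be the largest witnessed term, or $0$ if there is none.

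\begin{lemma}[Balancing lemma]\label{lem:balance}
If $Q_{vu}$ has no corner, then $\Delta_{u\to v}+\Delta_{v\to u}\le-\zeta\mu M_{uv}/4$.
\end{lemma}

Since this holds edge by edge, the degrees play no role in the resulting bound.

\begin{theorem}\label{thm:free}
There is an absolute constant $c>0$ such that, for every corner-free instance and every $d$-redundant $Y$, gated voting achieves
\[
\E\,\Hd(\hat Y,Y)\le4nk\exp\big(-c\,\gamma^2\delta^2d/k^2\big).
\]
\end{theorem}

\section{RECOVERY IN GENERAL MODELS}\label{sec:general}

\subsection{An Algorithm for Arbitrary Tables}

The algorithm has an integer parameter $D\ge2$. Set
\[
\Lambda=\log(kD),\qquad\eta=\frac{\gamma^2\delta}{1600},\qquad\kappa=\frac{\eta\delta}{16},\qquad\tau=\frac1{70\Lambda nD}.
\]
Its basic step is a \emph{pass}, which uses an imperfect labeling of a set $U$ to label a disjoint set $T$.

\subsubsection{Forecasts and Bets}

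A \emph{forecast} for $v\in T$ is a distribution $w$ on $L_v$. It determines a most probable label $\hat b$ (with ties broken by a fixed rule), an uncertainty $\alpha=1-w(\hat b)$, and a set of likely labels
\[
K=\{a\in L_v:w(a)\ge\alpha/(2k)\},\qquad\text{so that }w(K)\ge1-\alpha/2\ge1/2.
\]
A \emph{hypothesis} is a pair $j=(u,c)\in U\times[k]$, and it is \emph{true} if $c=Y_u$. Suppose $u$ is adjacent to $v$, and write $a\equiv_jb$ if $Q_{vu}(a,c)=Q_{vu}(b,c)$. Draw $b\sim w$ and $s,t\sim w(\cdot\mid K)$ independently. Let
\[
A_j=\begin{cases}[k]&\text{if }s\not\equiv_jt,\\ K\cup\{a\in[k]:a\equiv_js\}&\text{if }s\equiv_jt.\end{cases}
\]
The \emph{bet} $f_j$ and its size $g_j$ are the following functions of $a\in[k]$:
\[
f_j(a)=\E_{s,t,b}\big[\one\{a,b\in A_j\}\,h_{vu}(a,b;c)\big],\qquad
g_j(a)=\P_{s,t,b}\big(a,b\in A_j,\ a\not\equiv_jb\big).
\]
Both are zero if $u$ is not adjacent to $v$. The set $A_j$ is chosen so that the variance of a true bet is controlled by its expected gain, with no factor of $k$.

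\begin{lemma}\label{lem:bets}
For every forecast and every hypothesis $j=(u,c)$ with $u$ adjacent to $v$:
\begin{enumerate}
\item[(i)] $\sum_aw(a)f_j(a)=0$ and $|f_j|\le g_j\le1$;
\item[(ii)] $\alpha\,\overline{g_j}\le48\,g_j(y)$ for all $y\in[k]$;
\item[(iii)] $g_j(y)\ge w(\{b\in K:b\not\equiv_jy\})$ for all $y\in K$.
\end{enumerate}
\end{lemma}

We choose forecasts with the following known form of the minimax theorem; see \citet{farina}.

\begin{lemma}\label{lem:forecast}
Suppose $|F(w,y)|\le B$ and $\sum_yw(y)F(w,y)\le0$ for all forecasts $w$. With $\lceil2\tau^{-2}\log k\rceil$ evaluations of $F(w,\cdot)$, one can draw a random forecast $w$ such that $\E F(w,y)\le\tau B$ for every $y\in L_v$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Pass from $U$ to $T$}\label{alg:pass}
\begin{algorithmic}
\STATE \textbf{Input:} disjoint sets $U,T\subseteq V$ and a labeling $\hat Y_U$ of $U$.
\STATE For $(u,c)\in U\times[k]$, set $W_{u,c}\leftarrow1$ if $c=\hat Y_u$, and $W_{u,c}\leftarrow1/(kD)$ otherwise.
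\FOR{$v\in T$, in a fixed order}
\STATE Define $F(w,y)=5\Lambda\big(\one\{y\ne\hat b\}-2\alpha\one\{y\in K\}\big)+\eta\alpha\sum_jW_jf_j(y)$.
\STATE Draw $w$ by Lemma~\ref{lem:forecast} with $B=10\Lambda+\sum_jW_j$, and output $\hat Y_v=\hat b$.
\STATE Read $Z_v$, and set $W_j\leftarrow W_j\big(1+\eta\alpha\tilde f_j(Z_v)\big)$ for all $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:pass}, the quantities $\hat b,\alpha,K,f_j$ are functions of $w$. Lemma~\ref{lem:forecast} applies because $\sum_yw(y)F(w,y)=5\Lambda\alpha(1-2w(K))\le0$.

\begin{lemma}[Contraction lemma]\label{lem:pass}
If $\hat Y_U$ is fixed and has $m$ errors, the expected number of errors on $T$ is at most
\[
\frac m4+\sum_{v\in T}\min\Big\{3,\frac{8\Lambda}{\kappa\,d_v^U}\Big\}+\frac{|U|+|T|}D .
\]
\end{lemma}

The coefficient of $m$ is $1/4$ even when the mislabeled nodes are witnesses for all of $T$.

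\subsubsection{From Passes to a Complete Labeling}

To label a set of nodes, split it into two parts by independent fair coins. Label each part recursively, using only the observations inside that part. Then run a pass from each part to the other, and return the outputs of the two passes. At depth $\lceil\log_2D\rceil$, return an arbitrary labeling.

\begin{theorem}\label{thm:general}
This algorithm runs in time polynomial in $n$, $k$, $D$ and the size of the tables. For an absolute constant $C$, every instance and every $Y$,
\[
\E\,\Hd(\hat Y,Y)\le C\sum_{v\in V}\min\Big\{1,\frac{\log(kD)}{\gamma^2\delta^2\,d_v}\Big\}+\frac{4n}D .
\]
If $Y$ is $d$-redundant with $d\ge2$, the choice $D=d$ gives error $O\big(n\log(kd)/(\gamma^2\delta^2d)\big)$.
\end{theorem}

\para{Discussion} Three ingredients come from online learning. The hypotheses act as the specialists of \citet{freund}, the weight update is that of \citet{prod}, and choosing forecasts to neutralize bets is defensive forecasting \citep{vovk}. What we add is the construction of the bets and their use to contract the Hamming error on an arbitrary graph.

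\subsection{Exact Constraints}

Integrity constraints in data cleaning are usually taken to hold exactly in the clean data. Suppose each edge has a known relation $\mathcal R_{vu}\subseteq[k]^2$ that contains $(Y_v,Y_u)$. The corresponding table reports, without noise, whether the relation holds. Thus $u$ is a witness against $b$ at $v$ exactly when $(b,Y_u)\notin\mathcal R_{vu}$.

\begin{theorem}\label{thm:exact}
There are an absolute constant $C$ and an algorithm, polynomial in $n$ and $k$, with the following property. For arbitrary exact constraints, if $Y$ is $d$-redundant with $d\ge C\gamma^{-2}\log n\,\log(kn)$, the algorithm outputs $Y$ with probability at least $1-1/n$.
\end{theorem}

\subsection{A Lower Bound and the Dichotomy}

For noisy measurements we use the following assumption, as in \citet{hwx}.

\begin{hypothesis}
Fix $\theta\in(0,1/2]$ and clique sizes $\omega_M$ with $\limsup_M\log\omega_M/\log M<1/2$. No randomized polynomial-time test distinguishes $G(M,\theta)$ from $G(M,\theta)$ with a uniformly placed clique of size $\omega_M$, with both error probabilities tending to zero along an infinite sequence of values of $M$.
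\end{hypothesis}

\begin{theorem}\label{thm:hard}
Assume the planted clique hypothesis. Fix a noise model of full support that has a corner. Fix $q\in(0,1-1/k)$, $\beta\in(0,1/2)$ and $\varepsilon>0$, and let $d=\lceil n^\beta\rceil$. No polynomial-time algorithm has error at most $n/d^{1+\varepsilon}$ for all large $n$, all instances and all $d$-redundant $Y$. Nor can one recover every such $Y$ exactly with probability $1-o(1)$. For the equality model with $k\ge3$, both statements hold with all domains equal to $[k]$.
\end{theorem}

\para{Proof Sketch} On a complete bipartite graph, a corner produces a hidden submatrix problem. If $d$ rows and $d$ columns are special, every node has $d$ witnesses. With slightly more than $d^2$ nodes, the special ones are as hard to find as a planted clique. Reductions of this type are standard \citep{hwx}. Here we must also simulate the node observations without knowing the clique, which we do by diluting the input with ordinary nodes.

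\medskip
Theorems~\ref{thm:stat}, \ref{thm:free}, \ref{thm:general} and \ref{thm:hard} together give our main result.

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
Fix a nontrivial noise model $\mathcal Q$ of full support and $q\in(0,1-1/k)$. Consider the worst-case error over $n$-node instances and $d$-redundant labelings, for $d_0\le d\le n/2$. Here $d_0$ and all implied constants depend only on $\mathcal Q$ and $q$.
\begin{enumerate}
\item The optimal error is $ne^{-\Theta(d)}$.
\item If $\mathcal Q$ is corner-free, a polynomial-time algorithm has error $ne^{-\Theta(d)}$.
\item If $\mathcal Q$ has a corner, a polynomial-time algorithm has error $O(n\log d/d)$. Under the planted clique hypothesis, none has error at most $n/d^{1+\varepsilon}$ at $d=\lceil n^\beta\rceil$, for any fixed $\varepsilon>0$ and $\beta\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\section{CONCLUSION}

Redundancy makes approximate recovery efficient for every pairwise noise model on every graph. Among models of full support, and assuming planted clique hardness, the statistically optimal rate is efficiently attainable exactly when there is no corner. Several questions remain. We do not match the constants in the exponential rates, and our computational lower bound does not cover constant $d$. Tables with both zero probabilities and noise satisfy our upper bounds but are not fully classified. Constraints on three or more variables are also open.

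\section{ANALYSIS WITHOUT COMPUTATIONAL LIMITS}\label{sec:pstat}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Give the nodes independent uniform times $x_v\in[0,1]$, and reveal $Y'$ in this order. Just before $Y'_v$ is revealed, \emph{reject} each $b\in L_v$ for which more than $dx_v/4$ earlier neighbors $u$ satisfy
\begin{equation}\label{eq:conflict}
Q_{vu}(b,Y'_u)\ne Q_{vu}(Y_v,Y_u).
\end{equation}
Guess $Y_v$ if it is not rejected. Otherwise guess the smallest unrejected label, or $Y_v$ if there is none. The \emph{code} of $Y'$ is the set of pairs $(v,Y'_v)$ for which the guess is wrong. Given $Y$ and the times, the code determines $Y'$ by induction, and the empty code gives $Y$.

Let $Y'$ be $d$-redundant with $\rho(Y')=s$. Let $m=\Hd(Y',Y)$, and let $t_v$ count the changed edges at $v$. We bound the probability of a wrong guess at $v$.

Suppose first that $t_v\le d/2$. Exactly $t_v$ neighbors satisfy \eqref{eq:conflict} for $b=Y'_v$. By Markov's inequality given $x_v$, this label is rejected with probability at most $4t_v/d$. If it is not rejected and the guess is wrong, then $Y'_v\ne Y_v$ and some $b\ne Y'_v$ is not rejected. Under $Y'$, at least $d/2$ witnesses against $b$ are joined to $v$ by unchanged edges, and they all satisfy \eqref{eq:conflict}. By the Chernoff bound, $b$ escapes rejection with probability at most $\int_0^1e^{-dx/16}\,dx\le16/d$. Hence the guess is wrong with probability at most
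\[
4t_v/d+(16k/d)\,\one\{Y'_v\ne Y_v\}.
\]
This bound is trivial when $t_v>d/2$.

Summing over $v$, the expected size of the code is at most $(8(s-m)+16km)/d\le16ks/d$. So its size is at most $32ks/d$ with probability at least $1/2$. By averaging, one choice of times achieves this for at least half of the labelings being counted. Their codes are distinct nonempty subsets of $V\times[k]$. The number of such subsets of size at most $32ks/d$ is at most
\[
z^{-32ks/d}\sum_{i\ge1}\binom{nk}iz^i\le z^{-32ks/d}(e^{nkz}-1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
Distributions $P,P'$ at total variation distance $t$ satisfy $\sum_x\sqrt{P(x)P'(x)}\le\sqrt{1-t^2}\le e^{-t^2/2}$. Distinct node laws are at distance $\gamma$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $Y'$ is at least as likely as $Y$ with probability at most $e^{-c_0\rho(Y')}$.

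Use Lemma~\ref{lem:count} with $z=e^{-c_0d/(64k)}$, and put $x=nkz$. For $s\ge1$ we get $\P(\rho(\hat Y)=s)\le2(e^x-1)e^{-c_0s/2}$. Therefore
\[
\E\,e^{c_0\rho(\hat Y)/4}\le1+\frac8{c_0}(e^x-1)\le e^{8x/c_0},
\]
where the last step is Bernoulli's inequality. Jensen's inequality gives $\E\,\Hd(\hat Y,Y)\le\E\rho(\hat Y)\le32x/c_0^2$.

For the converse, some table has $Q(a,c)\ne Q(b,c)$ in one of its orientations. Use it to join $d$ nodes with domain $\{c\}$ to each of $n-d$ nodes with domain $\{a,b\}$. Every labeling is $d$-redundant. Under the uniform prior, each of the $n-d$ nodes poses an independent test based on $d+1$ observations. Its Bayes error is at least $\theta^{d+1}/2$.
\end{proof}

\section{ANALYSIS FOR CORNER-FREE MODELS}

\subsection{Proof of Lemma~\ref{lem:balance}}

\begin{proof}
When $u$ is chosen and $v$ is active, neither $Z_u$ nor $X_{uv}$ has been read before. Consider the pair $(a,b)$ at $v$ with $a=Y_v$, and let $I$ be as in Algorithm~\ref{alg:vote}. By \eqref{eq:test} and \eqref{eq:debias}, $|\psi|\le1$ and $\E\psi=\mu\one\{Y_u\notin I\}$. If the score is updated, Hoeffding's lemma shows that $\phi_{v,b}$ is multiplied in expectation by at most
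\[
\exp\Big(-i\zeta\,\E\psi+\tfrac12i^2\zeta^2+i\zeta^2\operatorname{sgn}S_v(a,b)\Big)\le
\begin{cases}
1-\zeta\mu/2&\text{if }Y_u\notin I,\\
1&\text{if }Y_u\in I\text{ and }S_v(a,b)<0,\\
1+5\zeta^2&\text{if }Y_u\in I\text{ and }S_v(a,b)\ge0.
\end{cases}
\]
The absence of corners means that
\begin{equation}\label{eq:rect}
c\in I,\quad c'\in L_u\setminus I\quad\Longrightarrow\quad Q_{vu}(a,c)\ne Q_{vu}(a,c').
\end{equation}

\emph{Terms that grow.} The term $\phi_{v,b}$ can grow in expectation only in the third case, and only if it is updated. Then some $c'\in L_u\setminus I$ has $S_u(Y_u,c')\le S_v(a,b)$. By \eqref{eq:rect}, $v$ is a witness against $c'$ at $u$. Hence $\phi_{v,b}\le\phi_{u,c'}\le M_{uv}$. The same holds with $u$ and $v$ exchanged. The total expected growth is thus at most $10k\zeta^2M_{uv}=\zeta\mu M_{uv}/4$. If there is no witnessed term, this argument shows that no term grows, and we are done.

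\emph{A term that shrinks.} Otherwise, by symmetry, let $M_{uv}=\phi_{v,b}$, where $u$ is a witness against $b$ at $v$. Then $Y_u\notin I$. By \eqref{eq:rect}, $v$ is a witness at $u$ against every $c\in I$. So $\phi_{u,c}\le\phi_{v,b}$, which means
\[
S_u(c,Y_u)\le-S_v(a,b)\le|S_v(a,b)|.
\]
The condition for an update therefore holds with $c'=Y_u$, and $\phi_{v,b}$ shrinks in expectation by at least $\zeta\mu M_{uv}/2$. Adding the two estimates proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
Consider an unrestricted run of Algorithm~\ref{alg:vote}. Let $\Phi_i(t)$ be the sum of $\phi_{v,b}$ over active $v$ and wrong labels $b$ after $t$ steps. Let $d_{v,b}(t)$ count the active witnesses against $b$ at $v$. Each active node is chosen with probability at least $1/n$, and deactivating it removes nonnegative terms. An edge has at most $2k$ witnessed terms. Lemma~\ref{lem:balance} therefore gives
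\begin{equation}\label{eq:drift}
\E\big[\Phi_i(t+1)-\Phi_i(t)\mid\text{past}\big]\le-\frac{\zeta\mu}{8kn}\sum_{v\text{ active}}\sum_bd_{v,b}(t)\,\phi_{v,b}.
\end{equation}
In particular, $\E\Phi_2(t)\le nk$.

Now take $i=1$. The active set is a uniformly random set of $n-t\ge n/2$ nodes. Hoeffding's inequality for sampling without replacement gives $\P(d_{v,b}(t)<d/4)\le e^{-d/8}$. By Cauchy--Schwarz, the terms with $d_{v,b}(t)<d/4$ contribute to $\E\Phi_1(t)$ at most
\[
\big(\E\Phi_2(t)\cdot nke^{-d/8}\big)^{1/2}\le nke^{-d/16}.
\]
With $\lambda=\zeta\mu d/(32kn)\le1$, inequality \eqref{eq:drift} yields
\[
\E\Phi_1(t+1)\le(1-\lambda)\,\E\Phi_1(t)+\lambda\,nke^{-d/16}.
\]
Since $\lfloor n/2\rfloor\ge n/3$, the final value of $\E\Phi_1$ is at most $nk(e^{-\lambda n/3}+e^{-d/16})$. Here $\lambda n/3=\gamma^2\delta^2d/(61440k^2)$.

A mislabeled active node contributes at least $1$ to $\Phi_1$. The run used for $v$ has the law of an unrestricted run conditioned on $v$ remaining active. That event has probability at least $1/2$. So the total error is at most twice the final value of $\E\Phi_1$.
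\end{proof}

\section{ANALYSIS FOR GENERAL MODELS}\label{sec:pgeneral}

\subsection{Proof of Lemma~\ref{lem:bets}}

\begin{proof}
We drop the index $j$. Part (i) holds because $h_{vu}(a,b;c)$ is antisymmetric in $(a,b)$, is bounded by one, and vanishes when $a\equiv b$. Part (iii) holds because $K\subseteq A$.

For (ii), put $r=\P(s\not\equiv t)$ and $\sigma(a)=\P(s\not\equiv a)$. Suppose that $s\equiv t$, that $a,b\in A$, and that $a\not\equiv b$.
\begin{itemize}
\item If $a\in K$, then either $b\in K$ and $b\not\equiv a$, or $b\equiv s$ and hence $s\not\equiv a$. So $g(a)\le r+2\sigma(a)$.
\item If $a\notin K$, then $a\equiv s$, and hence $b\not\equiv s$ and $b\in K$. So $g(a)\le2r$.
\end{itemize}
Since $\alpha/k\le2w(a)$ on $K$,
\[
\alpha\bar g\le2r+4\sum_{a\in K}w(a)\sigma(a)\le6r.
\]
Now fix $y$. The event $y\in A$ has probability at least $\max\{r,1-\sigma(y)\}$. It is independent of the event $\{b\in K,\ b\not\equiv y\}$, which has probability $w(K)\sigma(y)\ge\sigma(y)/2$. Thus
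\[
g(y)\ge\tfrac12\sigma(y)\max\{r,1-\sigma(y)\}.
\]
If $\sigma(y)\ge1/2$, this is at least $r/4$. Otherwise it is at least $\sigma(y)/4\ge r/8$, because $r\le2\sigma(y)$. In both cases $6r\le48g(y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forecast}}

\begin{proof}
Let $N=\lceil2\tau^{-2}\log k\rceil$ and $w_i(y)\propto\exp\big(\frac\tau B\sum_{l<i}F(w_l,y)\big)$. By Hoeffding's lemma, the normalizing constant grows by a factor of at most $e^{\tau^2/2}$ per step. Hence, for each $y$,
\[
\frac\tau B\sum_{i\le N}F(w_i,y)\le\log k+N\tau^2/2\le N\tau^2.
\]
Draw $w$ uniformly from $w_1,\dots,w_N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pass}}

\begin{proof}
All weights stay positive, since $|\eta\alpha\tilde f_j|\le2\eta/\gamma\le1/2$. For the forecast drawn at $v$, put
\[
\chi_v=\one\{\hat b\ne Y_v\},\qquad\xi_v=\alpha\one\{Y_v\in K\}.
\]
Since $\hat b\in K$, we have $\alpha\le\xi_v+\chi_v$. If $|L_v|=1$, then $\xi_v=0$ and we read $d_v^U\xi_v^2$ as $0$. We track
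\[
\Sigma=\sum_jW_j\qquad\text{and}\qquad\Psi=\sum_{u\in U}\log W_{u,Y_u}.
\]
Initially $\Sigma\le|U|+|U|/D$ and $\Psi=-m\Lambda$. At all times $\Psi\le\Sigma-|U|$, because $\log x\le x-1$.

\emph{Step 1: the total weight grows slowly.} The forecast at $v$ is drawn before $Z_v$ is read. By \eqref{eq:debias} and Lemma~\ref{lem:forecast}, the new total weight $\Sigma'$ satisfies
\[
\E\big[\Sigma'-\Sigma+5\Lambda(\chi_v-2\xi_v)\big]=\E F(w,Y_v)\le\tau(10\Lambda+\E\Sigma).
\]
In particular $\E\Sigma'\le(1+\tau)\E\Sigma+20\Lambda$. As $\tau\le1/n$, we have $\E\Sigma\le e(2n+20\Lambda n)\le60\Lambda n$ throughout. The right side of the display is therefore at most $1/D$. Summing over $v$,
\begin{equation}\label{eq:upper}
\E\Psi_{\rm end}\le\E\Sigma_{\rm end}-|U|\le\frac{|U|+|T|}D-5\Lambda\sum_{v\in T}\E[\chi_v-2\xi_v].
\end{equation}

\emph{Step 2: the edge noise is controlled for all forecasts at once.} Fix $v$ and write $y=Y_v$. For every forecast,
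\[
\sum_{j\text{ true}}\Big(f_j(y)-\frac\delta4g_j(y)\Big)=\E_{s,t,b}\sum_{u\in J}\Big(h_{vu}(y,b;Y_u)-\frac\delta4\Big).
\]
Here $J$ is the set of witnesses $u\in U$ against $b$ at $v$ for which $y,b\in A_{(u,Y_u)}$. It is determined by $s,t,b$ and the two bits $\one\{y\in K\}$ and $\one\{b\in K\}$. So $(b,J)$ ranges over at most $4k^3$ possibilities, which do not depend on the observations.

Let $M_v$ be the maximum of $\big(\sum_{u\in J}(\delta/4-h_{vu}(y,b;Y_u))\big)_+$ over these possibilities. By \eqref{eq:test} and Hoeffding's lemma, $\E\exp\big(2\delta(\delta/4-h_{vu}(y,b;Y_u))\big)\le1$ for each $u\in J$. The edges are independent, so $\P(M_v>x)\le4k^3e^{-2\delta x}$ for $x\ge0$. Put $R_v=(\eta M_v-\Lambda)_+$. Since $2\delta/\eta\ge4$,
\[
\E R_v\le\int_\Lambda^\infty4k^3e^{-4x}\,dx\le\frac1D.
\]
For every forecast, including one that depends on $X$, we conclude that
\begin{equation}\label{eq:uniform}
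\eta\sum_{j\text{ true}}\Big(f_j(y)-\frac\delta4g_j(y)\Big)\ge-\Lambda-R_v.
\end{equation}

\emph{Step 3: true hypotheses gain weight.} Condition on $X$ and on the run up to and including the draw of $w$. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with \eqref{eq:debias} and Lemma~\ref{lem:bets}(i)--(ii). This gives
\[
\E\log\big(1+\eta\alpha\tilde f_j(Z_v)\big)\ge\eta\alpha\Big(f_j(y)-\frac{194\eta}{\gamma^2}g_j(y)\Big)\ge\eta\alpha\Big(f_j(y)-\frac\delta8g_j(y)\Big).
\]
If $y\in K$, then Lemma~\ref{lem:bets}(iii) and $w(y)\le1-\alpha$ give
\[
\sum_{j\text{ true}}g_j(y)\ge d_v^U\,w(K\setminus\{y\})\ge d_v^U\alpha/2.
\]
With \eqref{eq:uniform}, the conditional expected increase of $\Psi$ at $v$ is thus at least $\kappa d_v^U\xi_v^2-\Lambda\alpha-R_v$. Summing over $v$,
\begin{equation}\label{eq:lower}
\E\Psi_{\rm end}\ge-m\Lambda-\frac{|T|}D+\sum_{v\in T}\E\big[\kappa d_v^U\xi_v^2-\Lambda\xi_v-\Lambda\chi_v\big].
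\end{equation}

\emph{Step 4: comparison.} From \eqref{eq:upper} and \eqref{eq:lower},
\[
4\Lambda\sum_{v\in T}\E\chi_v\le m\Lambda+\sum_{v\in T}\E\big[11\Lambda\xi_v-\kappa d_v^U\xi_v^2\big]+\frac{|U|+2|T|}D.
\]
Since $\xi_v\in[0,1]$, each bracket is at most $\min\{11\Lambda,\,121\Lambda^2/(4\kappa d_v^U)\}$. Divide by $4\Lambda$, which exceeds $4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Let $m_\ell$ be the expected total number of errors in the labelings returned at depth $\ell$. Condition on all the splits. The input $\hat Y_U$ of a pass depends only on observations inside $U$ and on earlier coins. It is therefore independent of $Z_T$ and of the measurements between $U$ and $T$, so Lemma~\ref{lem:pass} applies.

Consider the pass that labels $v$ at depth $\ell$. Each other node lies in its set $U$ independently with probability $\pi=2^{-\ell-1}$. For $1\le d_v<\infty$, the Chernoff bound gives
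\[
\P(d_v^U<\pi d_v/2)\le\min\{1,ke^{-\pi d_v/8}\}\le\frac{16\Lambda}{\pi d_v}.
\]
The last step uses $ke^{-x}\le e^{-x/2}\le2/x$ for $x\ge2\Lambda$. Consequently
\[
\E\min\Big\{3,\frac{8\Lambda}{\kappa d_v^U}\Big\}\le\min\Big\{3,\frac{64\Lambda}{\kappa\pi d_v}\Big\}\le128\cdot2^\ell\min\Big\{1,\frac\Lambda{\kappa d_v}\Big\}.
\]
This also holds for $d_v\in\{0,\infty\}$. With $H=\sum_v\min\{1,\Lambda/(\kappa d_v)\}$, we obtain
\[
m_\ell\le m_{\ell+1}/4+128\cdot2^\ell H+2n/D.
\]
At the last depth there are at most $n$ errors. Unrolling the recursion gives
\[
m_0\le n/D^2+256H+8n/(3D)\le256H+4n/D.
\]
Since $\kappa=\gamma^2\delta^2/25600$, this is the stated bound. There are $O(n\log D)$ forecasts in all, and each takes polynomial time by Lemma~\ref{lem:forecast}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
We modify the pass. Let $\eta=\gamma^2/44$ and $K=\{a\in L_v:w(a)\ge1/(4k)\}$. For $j=(u,c)$ with $u$ adjacent to $v$, let
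\[
O_j=\{a\in K:(a,c)\notin\mathcal R_{vu}\},\qquad f_j(a)=w(O_j)-\one\{a\in O_j\}.
\]
Use $F(w,y)=\eta\sum_jW_jf_j(y)$ and the update $W_j\leftarrow W_j(1+\eta\tilde f_j(Z_v))$. Since $\sum_aw(a)f_j(a)=0$, the argument of Step 1 above gives $\E\Psi_{\rm end}\le n/D$.

For a true hypothesis, $Y_v\notin O_j$, so $f_j(Y_v)=w(O_j)$. Also $\overline{|f_j|}\le w(O_j)+|O_j|/k\le5w(O_j)$. By \eqref{eq:debias}, its log-weight gains in expectation at least
\[
(\eta-22\eta^2/\gamma^2)\,w(O_j)=\eta\,w(O_j)/2.
\]
If $\hat b\ne Y_v$, then $w(Y_v)\le1/2$ and so $w(K\setminus\{Y_v\})\ge1/4$. In that case $\sum_{j\text{ true}}w(O_j)\ge d_v^U/4$. Hence
\[
\frac\eta8\sum_{v\in T}d_v^U\,\E\chi_v\le m\Lambda+\frac nD.
\]
If every $d_v^U$ is at least $32\Lambda/\eta$, the pass thus makes at most $m/4+n/D$ errors in expectation.

Take $r=\lceil\log_2n\rceil+2$ and $D=8rn^2$. Assign the nodes independently and uniformly to groups $V_1,\dots,V_r$. For large $C$, the Chernoff bound shows that $d_v^{V_i}\ge d/(2r)\ge32\Lambda/\eta$ for all $v$ and $i$, except with probability $nkre^{-d/(8r)}\le1/(2n)$. Condition on such groups.

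Label $V_1$ arbitrarily, run passes $V_1\to V_2\to\dots\to V_r$, and keep the labels of $V_r$. Each pass reads node observations that no earlier pass in this chain has read. Repeat for all $r$ cyclic shifts of the groups. The expected total number of errors is at most $4^{1-r}n+2rn/D\le1/(2n)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Let $Q(a,c)=Q(b,c)=Q(a,c')=P$ and $Q(b,c')=P'\ne P$. Choose a constant $\theta\in(0,1/2]$ that is at most every outcome probability of $P$ and of the node laws. Then $\theta P'\le P$, and $\theta\nu_x\le\nu_y$ for all labels $x,y$. Decreasing $\varepsilon$ only strengthens the claim, so assume $\beta(2+\varepsilon)<1$. Put
\[
N=\lceil d^{2+\varepsilon/2}\rceil,\qquad M=\lceil N\log N\rceil,\qquad\omega=\Big\lceil\frac{2dM}{\theta N}\Big\rceil,\qquad\pi=\frac{\theta\omega}M.
\]
Then $N=o(n)$, $\pi N\ge2d$ and $\pi\to0$. Also $\log\omega/\log M\to1/(2+\varepsilon/2)<1/2$, and $n$ is polynomial in $M$.

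\emph{A hard distribution.} A \emph{block} is a complete bipartite graph with $N$ nodes per side and table $Q$. Its left domains are $\{a,b\}$ and its right domains are $\{c,c'\}$. Each node is independently \emph{special}, with label $b$ or $c'$, with probability $\pi$. Otherwise it is \emph{ordinary}. Take $\lfloor n/(4N)\rfloor$ independent blocks. The remaining nodes are isolated and have singleton domains.

Except with probability $ne^{-\Omega(d)}$, each side of each block has at least $3d/2$ special nodes and at least $d$ ordinary ones. The labeling is then $d$-redundant, since each special node is a witness for every node on the opposite side of its block.

Suppose an algorithm has error at most $n/d^{1+\varepsilon}$. Its expected error in a uniformly random block is $O(N/d^{1+\varepsilon})+o(1)=o(d)$. So with probability $1-o(1)$ it makes $o(d)$ errors in that block. The same is true of an algorithm for exact recovery.

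\emph{Embedding a clique.} Given a graph $\Gamma$ on $M$ vertices, identify $2N$ distinct random vertices with the nodes of a random block. Mark each of these nodes \emph{live} independently with probability $\theta$. Generate its observations as follows.
\begin{itemize}
\item On a block edge with two live ends, sample from $P'$ if the ends are adjacent in $\Gamma$, and from $(P-\theta P')/(1-\theta)$ if they are not. On every other block edge, sample from $P$.
\item At a live left node, sample from $\nu_b$. At any other left node, sample from
\[
\big((1-\pi)\nu_a-(\theta-\pi)\nu_b\big)/(1-\theta).
\]
Treat the right side in the same way, with $(c,c')$ in place of $(a,b)$.
\end{itemize}
These are probability distributions by the choice of $\theta$, because $\theta-\pi\le\theta(1-\pi)$. Sample the rest of the instance directly.

Suppose $\Gamma$ is $G(M,\theta)$ with a planted clique of size $\omega$. Declare a node special if it is live and in the clique. If the $2N$ membership indicators were independent with mean $\omega/M$, the block would have exactly the required law:
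\begin{itemize}
\item Nodes are independently special with probability $\pi$.
\item A special left node has observation law $\nu_b$. An ordinary one is live with conditional probability $(\theta-\pi)/(1-\pi)$, so its observation law is $\nu_a$. The right side is analogous.
\item Given the indicators, the marks and the node observations, the edge measurements are independent. Their law is $P'$ between special nodes and $P$ elsewhere.
\end{itemize}
For $t$ draws from an urn with $M$ balls of two colors, the color sequences with and without replacement are at total variation distance at most $4t/M$ \citep[Theorem 4]{df}. So the actual joint law of labels and observations is within $8N/M=o(1)$ of the required one.

\emph{The test.} Run the algorithm. Let $S$ and $S'$ be the left and right nodes of the embedded block that it labels special. Accept if $|S|,|S'|\ge d$ and at least $3/4$ of the pairs in $S\times S'$ are edges of $\Gamma$.

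In the planted case, with probability $1-o(1)$, each of the two sets differs in $o(d)$ nodes from a set of at least $3d/2$ clique vertices. The test then accepts. If the test accepts $G(M,\theta)$, then by averaging there are two disjoint $d$-sets with edge density at least $3/4$ between them. By Hoeffding's inequality, this has probability at most $M^{2d}e^{-d^2/8}=o(1)$. This contradicts the hypothesis.

\emph{The equality model with full domains.} Take $a=1$, $c=2$ and $b=c'=3$. Split the nodes outside the blocks, of which there are at least $n/2$, into $k$ cliques of size greater than $d$. Give the $l$-th clique label $l$. For $l\ge4$, join it to every block node. These added edges always join different labels, so the reduction can sample them.

In this model, a neighbor is a witness against a wrong label $l$ at $v$ whenever its own label is $Y_v$ or $l$. Special nodes and nodes outside the blocks have $d$ neighbors with their own label. Ordinary nodes have $d$ neighbors of every label other than their own. So the labeling is again $d$-redundant, except with probability $ne^{-\Omega(d)}$, and the rest of the proof is unchanged.
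\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abbe et al.(2014)]{abbe} E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. arXiv:1404.4749, 2014.
\bibitem[Abbe and Sandon(2015)]{sandon} E. Abbe and C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.
\bibitem[Bello and Honorio(2019)]{bello} K. Bello and J. Honorio. Exact inference in structured prediction. In \emph{NeurIPS}, 2019.
\bibitem[Bulatov and Dalmau(2007)]{bulatov} A. Bulatov and V. Dalmau. Towards a dichotomy theorem for the counting constraint satisfaction problem. \emph{Information and Computation}, 205, 2007.
\bibitem[Cesa-Bianchi et al.(2007)]{prod} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
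\bibitem[Chen et al.(2016)]{chen} Y. Chen, C. Suh, and A. Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Transactions on Information Theory}, 62, 2016.
\bibitem[Cohen-Addad et al.(2024)]{cohen} V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Max-Cut with $\epsilon$-accurate predictions. arXiv:2402.18263, 2024.
\bibitem[Diaconis and Freedman(1980)]{df} P. Diaconis and D. Freedman. Finite exchangeable sequences. \emph{Annals of Probability}, 8, 1980.
\bibitem[Farina and Perdomo(2026)]{farina} G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.
\bibitem[Foster et al.(2018)]{foster} D. J. Foster, D. Reichman, and K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. In \emph{AISTATS}, 2018.
\bibitem[Freund et al.(1997)]{freund} Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.
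\bibitem[Ghoshal et al.(2024)]{ghoshal} S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. arXiv:2403.02212, 2024.
\bibitem[Globerson et al.(2015)]{globerson} A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. How hard is inference for structured prediction? In \emph{ICML}, 2015.
\bibitem[Hajek et al.(2015)]{hwx} B. Hajek, Y. Wu, and J. Xu. Computational lower bounds for community detection on random graphs. In \emph{COLT}, 2015.
\bibitem[Heidari et al.(2019)]{hir} A. Heidari, I. F. Ilyas, and T. Rekatsinas. Approximate inference in structured instances with noisy categorical observations. arXiv:1907.00141, 2019.
\bibitem[Makarychev et al.(2015)]{mmv} K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Correlation clustering with noisy partial information. In \emph{COLT}, 2015.
\bibitem[Paturi et al.(1997)]{ppz} R. Paturi, P. Pudl\'ak, and F. Zane. Satisfiability coding lemma. In \emph{FOCS}, 1997.
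\bibitem[Rekatsinas et al.(2017)]{holo} T. Rekatsinas, X. Chu, I. F. Ilyas, and C. R\'e. HoloClean: Holistic data repairs with probabilistic inference. \emph{PVLDB}, 10, 2017.
\bibitem[Vovk et al.(2005)]{vovk} V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem[Zheng and Honorio(2026)]{zheng} V. Zheng and J. Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527, 2026.
\end{thebibliography}

\end{document}
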